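# Wisdom under out-group discrimination: a sharp threshold on lattice networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider DeGroot learning in which agents average the opinions of their friends and the negated opinions of their enemies. Unless the network splits exactly into two hostile camps, such opinions fade to zero. We ask whether the fading opinions still point toward the truth. We answer this for the $d$-dimensional torus, $d\ge2$, with self-weight $1/2$, equal weights on neighbors, Gaussian signals, and ties that are independently hostile with probability $0<p\le1/2$. As the number $n$ of agents grows, the average opinion has the sign of the truth at all times, with probability tending to one, if and only if $p\le p_c$. The threshold is given by the critical point of the ferromagnetic Ising model, and in two dimensions $p_c=1-1/\sqrt2$. Below $p_c$, the rescaled long-run opinions are worth an explicit multiple of $\log n$ independent signals. Above it, their worth is bounded in probability, and we find its limit law. On both sides of the threshold, influence concentrates on one nearly balanced ball containing order $\log n$ agents.

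## 1 Introduction

People who debate whether a policy will help or harm listen to their friends. Many also treat a rival's endorsement as a reason to believe the opposite. Can a society in which such hostility is common still pool what its members know? Without hostility, the answer is well understood. In the model of DeGroot (1974), agents repeatedly average their neighbors' opinions, and Golub and Jackson (2010) show that a large society learns the truth when the influence of every agent vanishes.

Eger (2016) adds out-group discrimination to this model. Under his *soft opposition*, an agent reverses the sign of an enemy's opinion before averaging, as in the continuous-time model of Altafini (2013). On a connected network with reciprocal ties, a non-zero limit is then possible only if the network is *balanced*: it must consist of two camps, with friendship inside each and enmity between them. Otherwise, apart from an oscillating case, opinions tend to zero and every agent is assigned zero power. Eger concludes that the prospects for wisdom are poor. Recent work asks when linear signed dynamics reduce the variance of opinions (arXiv:2510.19123). We know of no result that locates the amount of hostility a large unbalanced society can bear in the long run.

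Here we study the direction in which opinions vanish, as DeMarzo, Vayanos and Zwiebel (2003) did for vanishing disagreement. A society that adopts a policy when its average opinion is positive needs only the sign of that average to be right. On lattices with random hostile ties, we determine exactly when it is. The square lattice tolerates a hostile share of $1-1/\sqrt2\approx29.3\%$, and no more.

The reason is that opinions fade most slowly in regions that happen to be balanced. One such region eventually leads the whole society. Conditioning independent ties on balance turns camp membership into a ferromagnetic Ising model. If this model is ordered, one camp outnumbers the other and the signals in the leading region add up. If it is subcritical, the two camps cancel each other.

Several ideas come from other fields. The change of variables linking random signs to Ising models is due to Nishimori (1981), and the role of rare unfrustrated regions is in the spirit of Griffiths (1969). Nakamura (2000) proved Lifshitz tails for planar lattice operators with random magnetic fields. The closest technical precedent is localization among random obstacles, due to Sznitman (1998) and Ding and Xu (2019, 2020). From them we take the use of Faber–Krahn stability and the idea of bounding the number of competing regions by a local modification. Our problem requires two further arguments. One excludes near-ties between regions although the randomness is discrete. The other shows that frustrated surroundings cannot divide the leading region into territories with opposite majorities.

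Section 2 introduces the model and our measure of wisdom. Section 3 states the threshold (Theorem 3.1), and Section 4 identifies the opinion leaders (Theorem 4.1). Section 5 concludes. Background results and all proofs are in the appendix.

## 2 Model

The $n$ agents are the vertices of a finite connected graph. The weight matrix $W$ is symmetric and stochastic, has $W_{ii}\ge1/2$, and is positive off the diagonal exactly on edges. Each edge carries a sign $\sigma_{ij}=\sigma_{ji}$, equal to $1$ for friends and $-1$ for enemies, and $\sigma_{ii}=1$. Opinions are real numbers and evolve by
$$b(t+1)=Ab(t),\qquad A_{ij}=\sigma_{ij}W_{ij}.$$
This is Eger's soft opposition, with self-weights that exclude oscillation. The network is *balanced* (in his terms, opposition bipartite) if there is $g\in\{\pm1\}^n$ with $\sigma_{ij}=g_ig_j$ on every edge.

The signs are drawn once, independently, with $\mathbb P(\sigma_{ij}=-1)=p\in(0,1/2]$. The truth is a fixed number $\theta\ne0$. Initial opinions are $b_i(0)=\theta+\xi_i$, where the $\xi_i$ are independent standard normal variables, independent of $\sigma$. The *poll* is $\bar b(t)=n^{-1}\sum_ib_i(t)$.

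The matrix $A$ is positive semidefinite. Let $\lambda\in[1/2,1]$ be its largest eigenvalue and $\Pi$ the orthogonal projection onto the corresponding eigenspace. Then $\lambda^{-t}b(t)\to\Pi b(0)$, and we call the entries of this limit the *long-run opinions*.

**Definition 2.1.** The *effective sample size* is $\mathcal N=\|\Pi\mathbf 1\|^2$, where $\|\cdot\|$ is the Euclidean norm. A sequence of societies is *wise* if $\mathcal N\to\infty$ in probability.

The next proposition justifies these names. We write $\Phi$ for the standard normal distribution function.

**Proposition 2.1.** *Condition on a network with $\mathcal N>0$.*

1. *The limit of $n\lambda^{-t}\bar b(t)/\mathcal N$ is normal with mean $\theta$ and variance $1/\mathcal N$. It is a sufficient statistic for $\theta$ for an observer of the long-run opinions.*
2. *The probability that $\bar b(t)$ has the wrong sign tends to $\Phi(-|\theta|\sqrt{\mathcal N})$ as $t\to\infty$.*
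3. *The probability that it ever has the wrong sign is at most $2\Phi(-|\theta|\sqrt{\mathcal N})$.*

**Example 2.1.** In a balanced network with camps of sizes $n_+$ and $n_-$, the leading eigenvector is $g/\sqrt n$. Hence $\mathcal N=(n_+-n_-)^2/n$. Without enemies all $n$ signals count, while two equal camps give $\mathcal N=0$.

## 3 A sharp threshold for wisdom

The *lattice society* is the torus $\mathbb T=(\mathbb Z/N\mathbb Z)^d$, with $n=N^d$, $W_{ii}=1/2$, and $W_{ij}=1/(4d)$ for nearest neighbors. Put
$$\beta=\tfrac12\log\frac{1-p}{p}.$$
Consider the ferromagnetic Ising model on $\mathbb Z^d$ at inverse temperature $\beta$. Let $\beta_c$ be its critical point, $m$ its spontaneous magnetization and, for $\beta\le\beta_c$, $\chi=\sum_y\langle g_0g_y\rangle$ its susceptibility. With $Z_Q$ the free-boundary partition function of a growing cube $Q$, define
$$p_c=\frac1{1+e^{2\beta_c}},\qquad \gamma=d\log(2\cosh\beta)-\lim_Q\frac{\log Z_Q}{|Q|}.$$
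The number $\gamma$ is positive, and a large cube is balanced with probability $e^{-(\gamma+o(1))|Q|}$. Finally, let $\nu$ be the first Dirichlet eigenvalue of $-\Delta$ on the unit ball of $\mathbb R^d$.

**Theorem 3.1.** *Fix $d\ge2$ and $0<p\le1/2$, and let $N\to\infty$. The lattice society is wise if and only if $p\le p_c$. More precisely:*

1. *If $p<p_c$, then*
$$\frac{\mathcal N}{\log n}\longrightarrow\frac{2d\,m^2}{\nu\gamma}>0\quad\text{in probability.}$$
2. *If $p=p_c$, then $\mathcal N\to\infty$ and $\mathcal N/\log n\to0$ in probability.*
3. *If $p>p_c$, then $\mathcal N$ converges in distribution to $\chi Z^2$, where $Z$ is standard normal.*

*For $p\le p_c$, the poll therefore has the sign of $\theta$ at all times with probability tending to one. For $p>p_c$,*
$$\lim_{N\to\infty}\lim_{t\to\infty}\mathbb P\bigl(\theta\,\bar b(t)\le0\bigr)=\frac1\pi\arctan\frac1{|\theta|\sqrt\chi}>0.$$

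**Example 3.1.** For $d=2$ we have $e^{2\beta_c}=1+\sqrt2$, so $p_c=1-1/\sqrt2$. For $d=3$, the numerical value $\beta_c\approx0.2217$ gives $p_c\approx0.391$.

Sufficient hostility also limits wisdom on other networks of bounded degree.

**Proposition 3.1.** *For any graph and weights as in Section 2, with maximum degree $\Delta$ satisfying $(\Delta-1)(1-2p)<1$,*
$$\mathbb E\left[\frac{\mathcal N}{\operatorname{rank}\Pi}\right]\le\frac{2(1-p)}{1-(\Delta-1)(1-2p)}.$$

## 4 Opinion leadership without balance

Suppose that $\lambda$ is simple, with unit eigenvector $\psi$. The long-run opinion of agent $i$ is then $\psi_i\sum_j\psi_jb_j(0)$. We define the *absolute power* of agent $j$ as $|\psi_j|/\|\psi\|_1$. On balanced networks this agrees with Eger's notion.

Define $R$ by requiring that a Euclidean ball of radius $R$ have volume $v=(\log n)/\gamma$. Let $B(x,r)$ be the set of agents within Euclidean distance $r$ of $x$. Let $\varphi\ge0$ be the first Dirichlet eigenfunction of the unit ball, normalized in $L^2$ and extended by zero. Put $\varphi_x(i)=R^{-d/2}\varphi((i-x)/R)$.

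**Theorem 4.1.** *Fix $d\ge2$ and $0<p\le1/2$. With probability tending to one, the lattice society contains an agent $x$ such that the following hold.*

1. *The eigenvalue $\lambda$ is simple, and $1-\lambda=(1+o(1))\,\nu/(4dR^2)$.*
2. *Absolute power is within $o(1)$ of $\varphi_x/\|\varphi_x\|_1$ in total variation.*
3. *All but $o(\log n)$ ties in $B(x,R)$ are friendly when the two long-run opinions have the same sign and hostile when they have opposite signs.*
4. *The fraction of $B(x,R)$ whose long-run opinion has the sign of $\theta$ is $(1+m)/2+o(1)$, where $m=0$ for $p\ge p_c$.*

All agents occupy identical positions in the weight matrix. Yet any fixed positive density of hostile ties hands almost all power to about $(\log n)/\gamma$ neighboring agents.

**Example 4.1.** Let $d=2$ and $p=1/4$. Yang's (1952) formula gives $m=(175/256)^{1/8}$. Although a quarter of all ties are hostile, about $97.7\%$ of the leading community ends up on the side of the truth.

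## 5 Concluding remarks

On lattices, out-group discrimination harms learning in two stages. Any fixed positive density of hostility reduces the effective sample size from $n$ to at most order $\log n$. Only a density above $p_c$ keeps it bounded.

Our notion of wisdom concerns the sign of the average opinion and the information in the rescaled opinions. It is weaker than that of Golub and Jackson, since the opinions themselves tend to zero. We make no claim about a head count of the whole society. The exact threshold on networks other than lattices is also left open.

## Appendix A. Background and proofs

Throughout, $c,C>0$ may depend on $d$ and $p$, and $N$ is large. A sum over $ij$ runs over unoriented edges. An edge *of* a vertex set has both endpoints in that set.

### A.1 Ising models and eigenvalues

For signs $J$ on a finite graph, let $\mu_J(g)\propto\exp(\beta\sum_{ij}J_{ij}g_ig_j)$ be the Ising measure on spins $g_i=\pm1$. Write $\mu_+$ when $J\equiv1$. Let $m_r$ be the mean central spin of the ferromagnet on $[-r,r]^d$ with plus boundary spins. We use the following published results. See Friedli and Velenik (2017) for general background.

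**(F1)** We have $|\mu_J(g_ig_j)|\le\mu_+(g_ig_j)$ (Ginibre 1970). The right side is at most the sum of $(\tanh\beta)^{\text{length}}$ over self-avoiding paths from $i$ to $j$ (Fisher 1967). In a ferromagnet with any fixed boundary spins, covariances of spins are nonnegative by the FKG inequality.

**(F2)** If $\beta<\beta_c$, then $m_r\le Ce^{-cr}$ and $\chi<\infty$. If $\beta=\beta_c$, then $\chi=\infty$ (Aizenman, Barsky and Fernández 1987; Duminil-Copin and Tassion 2016) and $m_r\to0$ (Yang 1952; Aizenman, Duminil-Copin and Sidoravicius 2015).

Monotonicity in boundary conditions has two standard consequences for $\beta\le\beta_c$. In a ferromagnetic box with arbitrary boundary spins, one- and two-point functions at sup-distance greater than $r$ from the boundary are within $Cm_r$ of their infinite-volume values. On the torus, $\mu_+(g_ig_j)\le m_r$ when $|i-j|_\infty>r$.

**(F3)** The random-cluster measure gives a set $\omega$ of open edges a weight proportional to $(e^{2\beta}-1)^{|\omega|}2^{\#\text{clusters}}$. Let $\beta>\beta_c$ and let $\eta>0$ be small. There are $k_\eta$ and $c_\eta>0$ such that every cube $Q$ of large side $s$, under every boundary condition, is *$\eta$-regular* with probability at least $1-\exp(-c_\eta s^{d-1})$. This means that the restriction of $\omega$ to $Q$ has a *giant* cluster with density within $\eta$ of $m$, and that its other clusters with more than $k_\eta$ sites together cover at most $\eta|Q|$ sites. For $d\ge3$ this is due to Pisztora (1996), combined with Bodineau (2005, 2006). For $d=2$ it is due to Couronné and Messikh (2004).

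**(F4)** Let $\Omega\subset\mathbb R^d$ be open, with the volume of a ball of radius $r$. Its first Dirichlet eigenvalue is at least $\nu r^{-2}(1+ca^2)$, where $a$ is the infimum of $|\Omega\triangle B|/|\Omega|$ over balls $B$ of radius $r$ (Brasco, De Philippis and Velichkov 2015).

### A.2 Signed networks

*Switching* $J$ by a spin vector $g$ produces the signs $(gJ)_{ij}=g_ig_jJ_{ij}$. This conjugates $A$ by $\operatorname{diag}(g)$. It preserves eigenvalues, and it preserves balance of every subgraph.

**Lemma A.1.** *On a connected graph, condition $\sigma$ to lie in the switching class of $J$. Then $\sigma$ has the law of $gJ$ with $g\sim\mu_J$.*

*Proof.* We have $\mathbb P(\sigma)=\prod_{ij}\bigl(e^{\beta\sigma_{ij}}/(2\cosh\beta)\bigr)$, and $g\mapsto gJ$ is two-to-one. ∎

The same formula shows that a connected graph $H$ with $k$ edges is balanced with probability $\frac12Z_H(2\cosh\beta)^{-k}$. Deleting an edge changes $\log Z_H$ by at most $\beta$. Tiling therefore gives
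$$\log\mathbb P(H\text{ is balanced})=-\gamma|H|+\begin{cases}O(\ell^{d-1})&\text{for a box with sides }\ell\text{ or }\ell+1,\\ O(r^{d-1/2})&\text{for a ball of radius }r.\end{cases}\tag{1}$$
For the ball, use tiles of side about $\sqrt r$. A unit square is *frustrated* if the product of its signs is $-1$. This has probability $(1-(1-2p)^4)/2\ge p$, so disjoint squares show that $\gamma>0$.

*Proof of Proposition 2.1.* The vector $\Pi b(0)$ is Gaussian with mean $\theta\Pi\mathbf1$ and covariance $\Pi$, and $n\lambda^{-t}\bar b(t)\to\langle\Pi\mathbf1,b(0)\rangle$. This gives parts 1 and 2.

For part 3, let $P_k$ project onto the eigenspaces of the $k$ largest distinct eigenvalues. By summation by parts, $\bar b(t)$ is a nontrivial nonnegative combination of the numbers $\langle P_k\mathbf1,b(0)\rangle$. These are distributed as a Brownian motion with drift $\theta$, observed at the times $\|P_k\mathbf1\|^2\ge\mathcal N$. By time inversion and reflection, this process has the wrong sign at some time after $\mathcal N$ with probability $2\Phi(-|\theta|\sqrt{\mathcal N})$. ∎

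*Proof of Proposition 3.1.* Condition on the switching class of $J$, and let $\Gamma_{ij}=\mu_J(g_ig_j)$. By Lemma A.1, the conditional mean of $\mathcal N$ is $\operatorname{tr}(\Pi_J\Gamma)\le\|\Gamma\|_{\rm op}\operatorname{rank}\Pi_J$. Since $\tanh\beta=1-2p$, (F1) bounds every absolute row sum of $\Gamma$ by $1+\sum_{k\ge1}\Delta(\Delta-1)^{k-1}(1-2p)^k$. This equals the stated bound. ∎

### A.3 Localization of influence

From now on we work on the torus. Write $A=I-L/(4d)$, where
$$q(f):=\langle f,Lf\rangle=\sum_{ij}(f_i-\sigma_{ij}f_j)^2\ \ge\ \sum_{ij}(|f_i|-|f_j|)^2.$$
An *eigenfunction on $D$* is supported in $D$ and satisfies $Lf=Ef$ on $D$. The least such eigenvalue is $E(D)$, and a corresponding unit eigenfunction is a *ground state*. The number $E(D)$ depends only on the switching class of the edges of $D$.

Two elementary facts will be used twice. Flipping the sign of $ij$ adds $4\sigma_{ij}f_if_j$ to $q(f)$ and $2\sigma_{ij}f_i$ to $(Lf)_j$. Also, if $E\ge0$, $y=((L-E)f)_j$ and $f'=f-\frac y{2d}\mathbf1_{\{j\}}$, then
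$$q(f')-E\|f'\|^2\le q(f)-E\|f\|^2-\frac{y^2}{2d}.\tag{2}$$

We fix the following scales and sets:
$$\ell=\lfloor R^{1/(2d+2)}\rfloor,\qquad\kappa=\ell^{-1/2},\qquad\alpha=\frac1{40d(d+1)},\qquad\bar E_k=(1+k\kappa)\frac{\nu}{R^2},$$
$$U_x=B(x,R+R^{1-\alpha}),\qquad\Lambda_x=B(x,\sqrt N/3).$$
The first lemma says that few regions compete for leadership.

**Lemma A.2.** *There is a deterministic $E_*\le\bar E_1$ such that $n\,\mathbb P(E(U_0)<E_*)\le R^{3d}$ and, with probability tending to one, $E(\mathbb T)\le E_*-cR^{-2d-4}$.*

*Proof.* Let $E_*$ be the least number with $n\,\mathbb P(E(U_0)\le E_*)\ge R^{3d}$. By (1), the ball of radius $R'=(1-\kappa/3)R$ is balanced with probability at least $n^{-1}e^{c\kappa R^d}$. On that event, a switched and rescaled copy of $\varphi$ gives $E(U_0)\le(1+O(1/R))\nu/R'^2\le\bar E_1$. Thus $E_*\le\bar E_1$.

Let $f$ be a ground state on $U_0$. Its eigenvalue satisfies $E\ge cR^{-2}$ by the Poincaré inequality. Choose signs $s_i$ with $f_i=s_i|f_i|$, and let $y=(L-E)f$ on the whole torus. Computing $\langle s,Lf\rangle$ edge by edge gives
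$$E\|f\|_1=2\sum_{ij:\ \sigma_{ij}s_is_j=-1}(|f_i|+|f_j|)-\sum_js_jy_j.$$
There are $O(R^d)$ non-zero terms, and $\|f\|_1\ge1$. With $a=cR^{-d-2}$, either some $|y_j|\ge a$, or some edge in the first sum has $|f_i|\ge a$. If only the second alternative holds, flip that edge. This does not increase $q(f)$, and it makes $|y_j|\ge a$.

By (2), at most one flip thus yields $E(B(0,2R))\le E-ca^2$. This operation has $O(R^d)$ preimages and changes probabilities by a bounded factor. Hence
$$\mathbb P\bigl(E(B(0,2R))\le E_*-ca^2\bigr)\ge cR^{2d}/n.$$
The torus contains $cn/R^d$ disjoint translates of this ball, and they are independent. ∎

Partition the torus into *blocks*, which are boxes with sides $\ell$ or $\ell+1$. Let $Y$ be the union of the balanced blocks. Call $x$ a *center* if $|B(x,R)\setminus Y|\le\kappa^{1/3}R^d$.

Put $r_k=\lceil R\rceil^{3k}$, and let $K\asymp R^d/\log R$ be the largest integer with $r_K\le N^{1/5}$. Let $S_{x,k}$ be the unit square with corner $x+r_k\mathbf e_1$ spanned by the coordinate vectors $\mathbf e_1,\mathbf e_2$.

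**Lemma A.3.** *The following switching-invariant event $\mathcal G$ has probability tending to one.*

- *(G1) The balanced blocks meeting any cube of side $3R^2$ have total size at most $(1+\kappa)v$.*
- *(G2) If $|x-y|\le\sqrt N$, then $|Y\cap(B(x,R)\cup B(y,R))|\le1.6\,v$.*
- *(G3) For every center $x$, at least $pK/2$ of $S_{x,1},\dots,S_{x,K}$ are frustrated.*
- *(G4) $E(\mathbb T)\le E_*-cR^{-2d-4}$.*

*Proof.* Fix a family of at most $R^{3d}$ blocks and a number $w\le2v$. If the balanced members have total size at least $w$, then some $O(R^d/\ell^d)$ of them do. By (1) and a union bound, this has probability at most $\exp(-\gamma w+CR^d/\ell)$. Recall that $\gamma v=\log n$. Summing over $n$ cubes proves (G1), and summing over $O(n^{3/2})$ pairs proves (G2).

The same estimate shows that $x$ is a center with probability at most $n^{-1}\exp(C\kappa^{1/3}R^d)$. Independently of this, fewer than $pK/2$ of its squares are frustrated with probability at most $e^{-pK/8}$. Since $K\gg\kappa^{1/3}R^d$, (G3) follows. Lemma A.2 gives (G4). ∎

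On $\mathcal G$, two centers within distance $\sqrt N$ have intersecting balls by (G2). By (G1), they are then within distance $o(R)$. The centers therefore form classes of diameter $o(R)$, more than $\sqrt N$ apart. Let $\mathcal X$ contain the first member of each class in a fixed ordering of $\mathbb T$. All estimates below are uniform on $\mathcal G$.

**Lemma A.4.** *On $\mathcal G$, let $f$ be a unit vector supported in a cube $D$ of side $R^2$.*

1. *If $q(f)\le\bar E_3$, then $q(f)=(1+o(1))\nu R^{-2}$ and $\||f|-\varphi_x\|=o(1)$ for some $x\in\mathcal X$.*
2. *If $x\in\mathcal X$, $D$ meets $B(x,3R)$, and $f$ vanishes on $B(x,R)$, then $q(f)\ge R^{5\alpha-2}$.*

*Moreover, for $x\in\mathcal X$ the second eigenvalue on $B(x,2R)$, counted with multiplicity, exceeds $\bar E_3$.*

*Proof.* An unbalanced block contains a frustrated square. So each of its sites $i$ lies on a closed walk in the block that has negative sign and length $O(\ell)$, and uses each edge at most twice. Telescoping along this walk bounds $f_i^2$ by $C\ell$ times the block's contribution to $q(f)$. Hence
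$$\sum_{i\notin Y}f_i^2\le C\ell^{d+1}q(f)\le CR^{1/2}q(f).\tag{3}$$

For part 1, put $w=(|f|-R^{-(d+1)/2})_+$. By (3) and (G1), $\|w-|f|\|=O(R^{-1/2})$, and the support of $w$ has $O(R^{d-1/2})$ sites outside $Y$. The multilinear interpolation $\tilde w$ satisfies $\int|\nabla\tilde w|^2\le q(f)$. It differs from the step function with values $w_i$ by $O(q(f)^{1/2})$ in $L^2$.

The set $\Omega=\{\tilde w>0\}$ has volume $O(R^d/\ell)$ outside the unit cells of the balanced blocks meeting $D$. Thus $|\Omega|\le(1+2\kappa)v$. Its first eigenvalue is at most $(1+O(R^{-1/2}))q(f)$. Now (F4) gives the estimate for $q(f)$, and shows that $\Omega$ differs from a ball of radius $R$ by volume $O(\kappa^{1/2}R^d)$. The site nearest the midpoint of this ball is therefore a center.

Rescale the ball to the unit ball, preserving $L^2$ norms. The rescaled functions $\tilde w$ are bounded in $H^1$, and their supports outside the ball have vanishing measure. By the Rellich and Sobolev theorems, every sequence of them with $N\to\infty$ has a subsequence converging in $L^2$. The limit is a nonnegative unit function in $H_0^1$ of the ball, with energy at most $\nu$. It must be $\varphi$, which proves part 1.

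For part 2, (G1) shows that $S=(Y\cap D)\setminus B(x,R)$ has $O(\kappa^{1/3}R^d)$ sites. If half of $\|f\|^2$ lies outside $Y$, apply (3). Otherwise half lies on $S$. Hölder's inequality and the discrete Gagliardo–Nirenberg inequality $\sum_i|f_i|^{2+4/d}\le Cq(f)$ then give $q(f)\ge c|S|^{-2/d}\ge R^{5\alpha-2}$.

Finally, suppose that orthonormal functions $f,f'$ on $B(x,2R)$ span a space on which $q\le\bar E_3\|\cdot\|^2$. By part 1, each of $f^2$, $f'^2$ and $(f+f')^2/2$ is within $o(1)$ of $\varphi_x^2$ in $\ell^1$. So $\|ff'\|_1=o(1)$. But part 1 also gives $\langle|f|,|f'|\rangle\to1$, a contradiction. ∎

Let $\rho_i$ be the distance from $i$ to $\bigcup_{x\in\mathcal X}B(x,R)$, and put
$$h_i=R^{2\alpha-1}\min(\rho_i,R/2)+R^{-2}\rho_i.$$

**Lemma A.5.** *On $\mathcal G$, the set $\mathcal X$ is non-empty. Every unit eigenfunction $f$, on any set, with eigenvalue $E\le\bar E_2$ satisfies $\|e^hf\|\le R^2$.*

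*Proof.* This is the standard Agmon argument. Choose cutoffs $\zeta_k$ supported in cubes of side $R^2$, with $\sum_k\zeta_k^2=1$ and $\sum_k(\zeta_k(i)-\zeta_k(j))^2\le CR^{-4}$ on edges. Expanding the squares gives $q(u)\ge\sum_kq(\zeta_ku)-CR^{-4}\|u\|^2$ for every $u$.

Suppose that $u$ vanishes on all the balls $B(x,R)$, $x\in\mathcal X$. If the cube of $\zeta_k$ meets some $B(x,3R)$, part 2 of Lemma A.4 applies to $\zeta_ku$. Otherwise part 1 gives $q(\zeta_ku)\ge\bar E_3\|\zeta_ku\|^2$. Therefore
$$q(u)-\bar E_2\|u\|^2\ge\sum_iV_iu_i^2,\qquad V_i=\begin{cases}\frac12R^{5\alpha-2}&\text{if }\rho_i\le R,\\R^{-3}&\text{otherwise.}\end{cases}$$
With (G4), this shows that $\mathcal X\ne\emptyset$.

Take $u=wf$ with $w=e^h-1$. The eigenvalue equation gives
$$q(wf)-E\|wf\|^2=\sum_{ij}\sigma_{ij}f_if_j(w_i-w_j)^2\le o(1)\sum_iV_ie^{2h_i}f_i^2,$$
because $(h_i-h_j)^2=o(V_i)$ on edges. Since $w^2\ge e^{2h}/2-1$, we get $\sum_iV_ie^{2h_i}f_i^2\le3\sum_iV_if_i^2\le1$. Now use $V_i\ge R^{-3}$. ∎

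We next exclude near-ties. The idea is that a tie can be broken by many different single flips, while few tied configurations lead to the same result.

**Lemma A.6.** *Let $\varepsilon_0=\exp(-N^{1/4})$. Let $\mathcal A$ be the event that $\mathcal G$ holds and the two lowest eigenvalues of $L$, counted with multiplicity, differ by at most $\varepsilon_0$. Then $\mathbb P(\mathcal A)\le C/K$.*

*Proof. Step 1: a tie involves two regions.* Let $\sigma\in\mathcal A$, and take orthonormal eigenvectors for the two lowest eigenvalues. By Lemma A.5, their norms outside $\bigcup_{x\in\mathcal X}B(x,\sqrt N/4)$ are at most $\exp(-N^{0.4})$. If either has norm at least $1/n$ on $\Lambda_x$, restricting it to $\Lambda_x$ gives
$$E(\Lambda_x)\le E(\mathbb T)+2\varepsilon_0.\tag{4}$$
Suppose this happens for only one $x\in\mathcal X$. By Lemma A.5, restriction to $B(x,2R)$ then changes both eigenvectors by $o(R^{-3})$. This contradicts the last assertion of Lemma A.4. So (4) holds for at least two members of $\mathcal X$.

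Fix one of them, $x=x(\sigma)$, and a ground state $f$ on $\Lambda_x$. Write $E=E(\Lambda_x)$ and $u=|f|$.

*Step 2: one improving flip for each frustrated square.* Let $S_{x,k}$ be frustrated. Put $z=x+r_k\mathbf e_1$, and let $H$ consist of the sites of $z+\{0,1\}\times[-3r_k,3r_k]^{d-1}$.

The eigenvalue equation at $i+\mathbf e_1$ shows that $u\ge u_i/(4d)$ either at that site or at one of its neighbors other than $i$. This is the familiar cone property; see Li and Zhang (2022). By Lemma A.5, some site of $B(x,2R)$ has $u\ge cR^{-d/2}$. Iterating from that site gives $\max_Hu\ge e^{-Cr_k}$.

Let $i^*$ maximize $u_i(8d)^{-|i-z|_1}$ over $H$. Then $u_{i^*}\ge e^{-Cr_k}$, with a larger $C$. We choose an edge $e=ij$ with
$$u_i\ge e^{-Cr_k},\qquad\sigma_{ij}f_if_j\le\frac{u_i^2}{8d},\tag{5}$$
in one of two ways.

- If $i^*\ne z$, take $i=i^*$ and a neighbor $j\in H$ closer to $z$. Maximality gives $u_j\le u_i/(8d)$.
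- If $i^*=z$, try the two edges of $S_{x,k}$ at $z$, with $i=z$. If both fail, they have $\sigma_{zj}f_zf_j>0$, and their other endpoints have $u>u_z/(8d)$. By frustration, one of the remaining two edges has $\sigma_{ij}f_if_j\le0$. Take that edge, with $i$ adjacent to $z$.

Flip $e$, and change $f$ at $j$ as in (2). For the new form $q'$ and the new vector $f'$,
$$q'(f')-E\|f'\|^2\le4\sigma_{ij}f_if_j-\frac{2u_i^2}d\le-\frac{3u_i^2}{2d}.\tag{6}$$
Here $\|f'\|\le2$ and $u_i^2\ge\exp(-CN^{1/5})\gg\varepsilon_0$.

*Step 3: at most $2d+4$ pairs $(\sigma,k)$ give the same configuration.* Take two distinct such pairs, and mark the data of the second with tildes. Then $e\ne\tilde e$, and $\tilde\sigma$ is $\sigma$ with both edges flipped.

If $|x-\tilde x|>\sqrt N/2$, then $\tilde e$ lies outside $\Lambda_x$. Now (4) and (6) give $E_{\tilde\sigma}(\mathbb T)<E_\sigma(\mathbb T)$. The reverse inequality holds by symmetry, which is impossible. So $|x-\tilde x|\le\sqrt N/2$. Two flips change $Y$ by at most two blocks, and hence (G2) forces $|x-\tilde x|\le2R$. Then $\sigma$ and $\tilde\sigma$ agree on $B(x,R^2)$. They have the same class of centers there, so $x=\tilde x$.

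The second region of $\tilde\sigma$ from Step 1 is untouched by the flips. Therefore $E_\sigma(\mathbb T)\le E_{\tilde\sigma}(\mathbb T)+2\varepsilon_0$, and so $E_{\tilde\sigma}(\mathbb T)\ge E-4\varepsilon_0$. The flip of $\tilde e=\tilde\imath\tilde\jmath$ must thus undo almost all of the gain in (6). In particular,
$$4|f'_{\tilde\imath}f'_{\tilde\jmath}|\ge u_i^2/d.\tag{7}$$
If $\tilde k>k$, Lemma A.5 bounds the left side by $\exp(-Rr_k/2)$, contrary to (5). By symmetry, $k=\tilde k$.

All pairs with the given image therefore share $x$ and $k$. At most four of them arise in the second way. Among those arising in the first way, take $(\sigma,k)$ with $|i-z|_1$ largest. For any other such pair, the maximizing property of $i$ gives $u_{\tilde\imath}\le u_i$ and $u_{\tilde\jmath}\le u_i/(8d)$. Since $f'=f$ away from $j$, this contradicts (7) unless $\tilde e$ contains $j$. The claim follows.

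By (G3), each $\sigma\in\mathcal A$ belongs to at least $pK/2$ pairs. A flip changes probabilities by a factor of at most $1/p$. Hence $(pK/2)\,\mathbb P(\mathcal A)\le(2d+4)/p$. ∎

**Lemma A.7.** *On $\mathcal G\setminus\mathcal A$, let $\psi$ be the ground state on $\mathbb T$. There is $x\in\mathcal X$ such that $E(U_x)$ is simple and less than $E_*$, and its ground state $f$, suitably signed, satisfies*
$$\|\psi-f\|_1=o(1),\qquad\||f|-\varphi_x\|=o(1).$$
*Moreover, $E(\mathbb T)=(1+o(1))\nu R^{-2}$ and $\|\psi\|_\infty\le CR^{-d/2}$.*

*Proof.* Choose $x\in\mathcal X$ with $a=\|\psi\mathbf1_{\Lambda_x}\|^2\ge n^{-2}$. By Lemma A.5, $\psi\mathbf1_{\Lambda_x}$ solves the eigenvalue equation on $\mathbb T$ up to an error of norm $C\exp(-N^{0.4})$. The spectral gap exceeds $\varepsilon_0$, so this vector is within $C\exp(-N^{0.4})/\varepsilon_0$ of $a\psi$. Hence $\psi$ has norm at most $\exp(-N^{1/3})$ outside $\Lambda_x$. Using Lemma A.5 inside $\Lambda_x$, we obtain
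$$\sum_{i\notin U_x}|\psi_i|\le e^{-R^\alpha/2}.$$
The Rayleigh quotient of $\psi\mathbf1_{U_x}$ is thus at most $E(\mathbb T)+Ce^{-R^\alpha/2}$, which is less than $E_*$ by (G4). The second eigenvalue on $U_x$ exceeds $\bar E_3\ge E_*+R^{-3}$. It follows that $\|\psi-f\|\le e^{-R^\alpha/5}$, and hence $\|\psi-f\|_1=o(1)$. Lemma A.4 gives the shape of $f$ and the eigenvalue estimate.

Finally, $|\psi|\le\lambda^{-t}W^t|\psi|$ entrywise. For $t=\lceil R^2\rceil$ we have $\lambda^{-t}\le C$, and the rows of the random walk kernel $W^t$ have norm $O(R^{-d/2})$. ∎

### A.4 Order inside an arbitrary shell

Let $\beta>\beta_c$. Call $g$ *$\varepsilon$-ordered around $x$* if, for one sign $\tau\in\{\pm1\}$,
$$\Bigl|\sum_{i\in B(x,R)}g_i-\tau mv\Bigr|\le\varepsilon R^d\quad\text{and}\quad\Bigl|\langle\varphi_x,g\rangle-\tau mR^{d/2}\!\int\!\varphi\Bigr|\le\varepsilon R^{d/2}.$$
Fixed boundary spins can force an interface across a ferromagnetic ball. We show that a thin shell of arbitrary signs cannot do so.

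**Lemma A.8.** *For every $\varepsilon>0$ there are $\delta,c'>0$ with the following property for large $R$. Let $J$ be any signs on the edges of $U_0$ that are positive on the edges of $D_0=B(0,(1-\delta)R)$. Under the free-boundary measure $\mu_J$ on $U_0$, the spins are $\varepsilon$-ordered around $0$ with probability at least $1-\exp(-c'R^{d-1})$.*

*Proof.* Let $\mathsf F$ be the free random-cluster measure on $U_0$. Let $\mathcal U$ be the event that the open edges form a balanced graph for $J$, and put $\mathsf F_J=\mathsf F(\cdot\mid\mathcal U)$. By the expansion of Edwards and Sokal (1988), we may sample $\mu_J$ by drawing $\omega$ from $\mathsf F_J$ and then choosing $g$ uniformly subject to $g_ig_j=J_{ij}$ on open edges. We will choose constants in the order $\varepsilon_1,\eta,M,\delta$. Constants written $C$ do not depend on them.

*A comparison.* For $D\subset D_0$, let $\mathcal U_D\subset\mathcal U$ be the event that $\omega$ is balanced even after all edges of $D$ are opened. It does not depend on those edges. For an event $\mathcal B$ depending only on the edges of $D$, let $\bar{\mathsf F}(\mathcal B)$ be its largest conditional $\mathsf F$-probability given the other edges.

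Suppose that every $\omega$ in some $\mathcal C\subset\mathcal B\cap\mathcal U$ can be moved into $\mathcal U_D$ by closing at most $k$ edges, none an edge of $D$. Suppose also that at most $T$ different edge sets are used. Closing an edge changes weights by a bounded factor, so $\mathsf F(\mathcal C)\le TC^k\mathsf F(\mathcal B\cap\mathcal U_D)$. Therefore
$$\mathsf F_J(\mathcal C)\le TC^k\,\bar{\mathsf F}(\mathcal B).\tag{8}$$

In a tiling by equal cubes, call a tile *$\eta$-good* if both it and its *triple*, the concentric cube of three times the side, are $\eta$-regular. Call it *bad* otherwise. If $(3^d+1)\eta<m$, the giants of two touching good tiles both belong to the giant of either triple. When the triples lie in $D_0$, these giants carry the same spin.

*Step 1: the event to be excluded.* Let $D_1=B(0,(1-\varepsilon_1)R)$, and use tiles of side $\lfloor\varepsilon_1R\rfloor$. Let $\mathcal B$ be the event that some tile with triple in $D_1$ is not $\varepsilon_1$-good. By (F3), $\bar{\mathsf F}(\mathcal B)\le\exp(-c_1R^{d-1})$, with $c_1>0$ depending on $\varepsilon_1$.

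Outside $\mathcal B$, the giants of all these tiles carry one spin $\tau$. Clusters of bounded size in the interiors of tiles have independent fair spins, so Hoeffding's inequality controls their contribution. All other sites number at most $C\varepsilon_1R^d$. Since $\varphi$ is Lipschitz, a small choice of $\varepsilon_1$ makes $g$ $\varepsilon$-ordered, except with conditional probability exponentially small in $R^d$. It remains to bound $\mathsf F_J(\mathcal B)$.

*Step 2: few fine tiles are bad.* Now use tiles of side $s=\lfloor\delta R\rfloor$, with $\delta\ll\varepsilon_1$, and precision $\eta$. Let $\mathcal B'$ be the event that more than $M\delta^{1-d}$ tiles with triples in $D_0$ are bad. A fraction $3^{-d}$ of any set of tiles have disjoint triples. So (F3) gives
$$\bar{\mathsf F}(\mathcal B')\le2^{C\delta^{-d}}\exp(-c\,c_\eta MR^{d-1}).$$
Closing the $O(R^{d-1})$ edges that leave $D_0$ moves $\mathcal U$ into $\mathcal U_{D_0}$. By (8), we can choose $M=M(\eta)$, independently of $\delta$, so that $\mathsf F_J(\mathcal B')\le\exp(-R^{d-1})$ for large $R$.

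*Step 3: a small cut removes the effect of the shell.* Fix $\omega\in\mathcal U\setminus\mathcal B'$ and compatible spins $g$. For an integer $t\in[10ds,\varepsilon_1R/2]$, let $\Sigma_t$ be the sphere of radius $R-t$. Tiles within distance 2 of $\Sigma_t$ have their triples in $D_0$. Label each good tile by the spin of its giant and each bad tile by $1$.

Set $w_i=g_i$ if $|i|\le R-t$ or if the $\omega$-cluster of $i$ has at most $k_\eta$ sites. Otherwise let $w_i$ be the label of the tile containing the radial projection of $i$ onto $\Sigma_t$. Let $F$ consist of the open edges $ij$ with $w_i\ne w_j$. No edge inside the sphere belongs to $F$. The spins $w_ig_i$ equal $1$ on $D_1$ and satisfy every open edge outside $F$. Closing $F$ therefore moves $\omega$ into $\mathcal U_{D_1}$.

Let $n_1(t)$ count the bad tiles within distance 2 of $\Sigma_t$. Call a site of a good tile *exceptional* if its cluster in that tile is not the giant, but has more than $k_\eta$ sites or touches the tile's boundary. Let $n_2(t)$ count the exceptional sites within distance 2 of $\Sigma_t$. The edges of $F$ are of two kinds.

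- An edge crossing $\Sigma_t$ has its outer endpoint at an exceptional site or within distance 1 of a bad tile. There are at most $Cn_2(t)+Cs^{d-1}n_1(t)$ such edges.
- An edge outside $\Sigma_t$ projects to within distance 2 of $\Sigma_t\cap\partial Q$ for some bad tile $Q$. This intersection is covered by $Cs^{d-2}$ unit balls, and $O(t)$ sites of $U_0$ project near each ball. These edges thus lie in a set of size at most $Cs^{d-2}t\,n_1(t)$, determined by $t$ and the bad tiles.

Hence $|F|\le C(n_2(t)+s^{d-2}t\,n_1(t))$. We have $\sum_tn_1(t)\le CsM\delta^{1-d}$. The sum of $n_2$ over any $s$ consecutive values of $t$ is at most $C\eta sR^{d-1}$. Averaging over $t$ with weights proportional to $1/t$, we find, for small $\delta$, a value of $t$ with
$$n_2(t)+s^{d-2}t\,n_1(t)\le C\Bigl(\eta+\frac M{\log(1/\delta)}\Bigr)R^{d-1}.$$
Choose $\delta$ so small that $M/\log(1/\delta)\le\eta$. Then $|F|\le C\eta R^{d-1}$.

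Only $O(R^{d-1})$ edges cross a given sphere. For large $R$, the number of possible sets $F$ is therefore at most $\exp(C\eta\log(1/\eta)R^{d-1})$, including the choices of $t$ and of the bad tiles. Now (8) gives
$$\mathsf F_J(\mathcal B\setminus\mathcal B')\le\exp\bigl((C\eta\log(1/\eta)-c_1)R^{d-1}\bigr).$$
Taking $\eta$ small in terms of $c_1$ completes the proof. ∎

### A.5 Proofs of the main results

*Proof of Theorem 4.1, parts 1–3.* Lemmas A.3, A.6 and A.7 give parts 1 and 2. For fixed $a>0$, at most $(Ca+o(1))R^d$ sites of $B(x,R)$ have $|\psi_i|<aR^{-d/2}$. Any edge between two other sites of the ball with $\sigma_{ij}\psi_i\psi_j<0$ contributes at least $4a^2R^{-d}$ to $q(\psi)=O(R^{-2})$. So there are $O(a^{-2}R^{d-2})$ such edges. Letting $a\to0$ proves part 3. It also shows that $\psi$ has only $o(R^d)$ zeros in the ball. ∎

*Proof of Theorem 3.1 and of Theorem 4.1, part 4.*

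**The case $p<p_c$.** Fix $\varepsilon>0$ and take $\delta,c'$ from Lemma A.8. Let $\varepsilon_N\to0$ be a deterministic bound for the errors in Lemma A.7. For a fixed site $x$, let $\mathcal R_x$ be the event that $E(U_x)$ is simple and less than $E_*$, with a ground state satisfying $\||f|-\varphi_x\|\le\varepsilon_N$.

This event depends only on the switching class on $U_x$. Condition on such a class, and choose a representative $J$ whose ground state $u$ is nonnegative. By Lemma A.1, the actual ground state is $\pm(g_iu_i)_i$ with $g\sim\mu_J$.

We first remove the defects of $J$ in the core. On $B(x,(1-\delta/2)R)$ we have $\varphi_x\ge4a$, where $a=c_\delta R^{-d/2}$. The set $H'$ of sites in this ball with $u_i\le2a$ thus has size $o(R^d)$. Choose $r\in[(1-\delta)R,(1-\delta/2)R]$ so that only $o(R^{d-1})$ sites of $H'$ are within distance 1 of the sphere of radius $r$ around $x$.

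For $y\in[a,2a]$, let $H_y=\{i\in B(x,r):u_i\le y\}$. By Cauchy–Schwarz,
$$\frac1a\int_a^{2a}\#\{\text{edges of }B(x,r)\text{ leaving }H_y\}\,dy\le\frac{\bigl(2d\,|H'|\,q(u)\bigr)^{1/2}}a=o(R^{d-1}).$$
So some $H=H_y$ has $o(R^{d-1})$ boundary edges in all. The number of negative edges of $B(x,r)\setminus H$ is at most $q(u)/(4a^2)=O(R^{d-2})$.

Let $J'$ be $J$ with every edge of $B(x,r)$ made positive. Delete the boundary edges of $H$ and the negative edges just counted. Then $H$ is isolated, and $J=J'$ on the rest. The laws of the spins outside $H$ under $\mu_J$ and $\mu_{J'}$ therefore differ by a factor $\exp(o(R^{d-1}))$. Lemma A.8 applies to $J'$, and $|H|=o(R^d)$. Hence
$$\mu_J(g\text{ is not }2\varepsilon\text{-ordered around }x)\le\exp(-c'R^{d-1}/2).$$

By Lemma A.2, $\sum_x\mathbb P(\mathcal R_x)\le R^{3d}$. With probability tending to one, the spins are thus $2\varepsilon$-ordered around every $x$ for which $\mathcal R_x$ occurs. This includes the site of Lemma A.7. For that site,
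$$\sqrt{\mathcal N}=|\langle\psi,\mathbf1\rangle|=|\langle\varphi_x,g\rangle|+o(R^{d/2})=R^{d/2}\Bigl(m\int\varphi+O(\varepsilon)\Bigr).$$

Let $B$ be the unit ball. The normal derivative $\partial\varphi$ is constant on $\partial B$. The divergence theorem gives $\nu\int\varphi=|\partial B|\,|\partial\varphi|$, and Rellich's identity gives $|\partial B|\,|\partial\varphi|^2=2\nu$. So $(\int\varphi)^2=2d|B|/\nu$. Since $|B|R^d=(\log n)/\gamma$ and $\varepsilon$ is arbitrary, part 1 of Theorem 3.1 follows.

Orient $\psi$ so that it approximates $(g_iu_i)_i$. Then $\langle\psi,b(0)\rangle$ has the sign of $\tau\theta$ with probability tending to one. Apart from $o(R^d)$ exceptions, the agents of the ball with the correct long-run sign are those with $g_i=\tau$. They form a fraction $(1+m)/2+O(\varepsilon)$, which proves part 4 of Theorem 4.1 in this case.

**Preparation for $p\ge p_c$.** Condition on a switching class of the whole torus in $\mathcal G\setminus\mathcal A$, and take $x$ from Lemma A.7. Let $\mathcal Q$ be the family of balanced blocks inside $B(x,R)$. They cover all but $o(R^d)$ of its sites.

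Choose a representative $J$ that is positive on each of these blocks, and now let $\psi$ denote its ground state. Then $\mathcal N=X^2$, where $X=\langle\psi,g\rangle$ and $g\sim\mu_J$. If $a_Q$ is the mean of $\psi$ on $Q$, the Poincaré inequality and Lemma A.7 give
$$\sum_{Q\in\mathcal Q}\sum_{i\in Q}(\psi_i-a_Q)^2\le C\ell^2R^{-2},\qquad\sum_{Q\in\mathcal Q}a_Q^2|Q|\to1.\tag{9}$$
Given all spins outside the interiors of these blocks, the interiors are independent ferromagnets with fixed boundary spins. Each block contributes at most $C\ell^dR^{-d/2}=o(1)$ to $X$ in absolute value.

**The case $p>p_c$.** By (F1) and (F2), $\mu_J(\langle w,g\rangle^2)\le C\|w\|^2$ for every vector $w$. Let $Q^-$ consist of the sites of $Q$ at distance more than $\sqrt\ell$ from its boundary. By (9),
$$X-\sum_{Q\in\mathcal Q}a_Q\sum_{i\in Q^-}g_i\to0\quad\text{in probability.}$$
Under the conditioning just described, (F2) shows that the double sum has mean $O(R^de^{-c\sqrt\ell})=o(1)$. It also shows that $\sum_{i\in Q^-}g_i$ has variance $(\chi+o(1))|Q|$. Both estimates are uniform in the boundary spins. By (9) and Lindeberg's theorem, $X$ converges in distribution to $\sqrt\chi\,Z$. This proves part 3 of Theorem 3.1.

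**The case $p=p_c$.** Use the same conditioning. By (9), replacing $\psi$ with $a_Q$ in each block changes the conditional standard deviation of $X$ by at most $(C\ell^{d+2}R^{-2})^{1/2}=o(1)$. Covariances within a block are nonnegative by (F1). For each fixed $k$, (F2) therefore gives
$$\frac1{|Q|}\operatorname{Var}\Bigl(\sum_{i\in Q}g_i\Bigr)\ge\sum_{|y|\le k}\langle g_0g_y\rangle-o(1),$$
uniformly in the boundary spins. Since $\chi=\infty$, the conditional variance of $X$ tends to infinity. The Berry–Esseen theorem then shows that $|X|\to\infty$ in probability, whatever the conditional mean.

On the other hand, $\sum_{i,j\in U_x}|\mu_J(g_ig_j)|=o(R^{2d})$ for all $p\ge p_c$, by (F1) and (F2). With Lemma A.7 and Chebyshev's inequality, this gives $X=o(R^{d/2})$ in probability. Part 2 of Theorem 3.1 follows. The same estimate gives $\sum_{i\in B(x,R)}\operatorname{sgn}(\psi_i)g_i=o(R^d)$ in probability, which proves part 4 of Theorem 4.1 for $p\ge p_c$.

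**The poll.** For $p\le p_c$, apply part 3 of Proposition 2.1. For $p>p_c$ we have $\mathbb P(\mathcal N=0)\to0$, and part 2 of that proposition gives the limiting error probability $\mathbb E\,\Phi(-|\theta|\sqrt\chi\,|Z|)$. This is the standard Gaussian measure of a planar wedge with half-angle $\arctan(1/(|\theta|\sqrt\chi))$, which is the stated value. ∎
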